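# Identifying harmed subgroups under competing risks when each patient follows their own hidden Markov model

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal modified treatment policies (LMTPs) measure how a change in practice would alter the average risks of an event and of its competitors. They leave open whether some patients are harmed while gaining nothing in survival. We study this question when each patient follows a time-homogeneous hidden Markov model, all of whose parameters vary between patients according to an arbitrary distribution. Treatments and time-varying covariates take finitely many values, the number of hidden states has an unknown bound, and the transition matrices satisfy a generic irreducibility condition.

Under sequential randomization, positivity of every treatment sequence and unbounded follow-up, the joint distribution of LMTP effects across latent classes is point identified, although each patient has at most one event. Two patients share a class when their transition matrices differ by a common change of basis. When every event type can occur from every state under every treatment, no finer stratification has identified risks. The proof uses central polynomials of matrices, which also give latent subgroup effects that can be estimated at rate $\sqrt n$ from finite follow-up, given a known bound on the number of states. With a known common number of states, strict positivity and a Lipschitz condition, the minimax Wasserstein error for the whole effect distribution from $n$ patients and $\tau$ periods is of order $1/\min(\tau,\log n)$.

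## 1 Introduction

A treatment may lower mortality on average and still injure patients whose survival it does not improve. Díaz, Hoffman and Hejazi (2022) met this possibility when they extended LMTPs (Díaz et al., 2023) to competing risks. They estimated that delaying the intubation of COVID-19 patients would reduce acute kidney injury (AKI), at a smaller cost in survival. They asked whether some patients suffer the injury with no survival benefit, and left the identification of such patients for future research.

Measured effect modifiers can answer only part of this question, since the relevant differences between patients may be unrecorded. Without further structure the data give bounds on harm (Kallus, 2022; Yan et al., 2026) and on the value of fully individualized treatment (Shahn, 2026). Liu (2026) studies how much survival data leave undetermined about individuals. Point identification has been obtained from an auxiliary variable satisfying an exclusion restriction (Shahn and Madigan, 2025), and from frailties that multiply a hazard of common shape (Elbers and Ridder, 1982; Heckman and Honoré, 1989; Abbring and van den Berg, 2003; Brinch, 2007).

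Dynamic latent variable models offer another route. The closest results assume (i) finitely many latent types (Kasahara and Shimotsu, 2009; Allman, Matias and Rhodes, 2009; Gupta, Kumar and Vassilvitskii, 2016), (ii) measurements rich enough to make certain operators injective (Hu and Shum, 2012), or (iii) recurrence, so that each trajectory reveals its own transition probabilities (Diaconis and Freedman, 1980). A survival study may have a continuum of patient types, coarse measurements, and trajectories that end at the first event. Treatment also changes a patient's unrecorded condition, and this carry-over is easily mistaken for permanent differences between patients.

In this paper we give every patient their own controlled hidden Markov model and leave the population distribution of these models unrestricted. This allows carry-over, treatment–confounder feedback and dependent competing risks. We prove the following.

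* Suppose the patient-level models are time-homogeneous, irreducible and of bounded size, all treatment sequences occur under sequential randomization, and follow-up is unbounded. Then the distribution of the transition matrices is identified up to a change of basis, as are the counterfactual risks within each resulting class. Apart from boundary cases, these classes form the finest stratification with identified risks (Theorem 1).
* The bound on the size and the irreducibility condition can both be dropped if patients enter in a steady state to which a reference treatment returns them (Theorem 2).
* Given a bound on the number of states, a rich family of latent subgroups has effects that are estimable at rate $\sqrt n$ from finite follow-up (Theorem 3).
* With a known common number of states, strict positivity and a Lipschitz condition, the minimax rate for the entire effect distribution is $1/\min(\tau,\log n)$ (Theorem 4).

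Our strategy rests on central polynomials, which are polynomials in matrices whose values are always multiples of the identity. They are due to Formanek (1972) and Razmyslov (1973), and the description of similarity classes by traces is part of classical invariant theory (Procesi, 1976). We read a central polynomial as a contrast of treatment sequences that reweights patients without disturbing their hidden states. Non-commuting inputs have been used to separate the members of an ensemble in control theory, for systems of known form (Li and Khaneja, 2006; Chen, 2020). Our rate calculations use moment matching in the manner of Tian, Kong and Valiant (2017) and Wu and Yang (2020).

## 2 Defining patient-specific LMTP effects under competing risks

At each time $t=1,2,\ldots$, a patient at risk receives a treatment $A_t\in\mathcal A$ and either remains under observation ($C_t=1$) or is lost. The patient then has a terminal event of some type $j\in\mathcal J$, or stays event-free and shows covariates $L_{t+1}\in\mathcal L$. These sets are finite and nonempty, $|\mathcal A|\ge2$, and $\mathcal L$ may be a single point. We suppress baseline covariates, since the identification results apply within each of their levels.

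A *letter* is a pair $\sigma=(a,l)$, and a *word* is a finite, possibly empty, sequence of letters. The history $H_t=(A_1,L_2,\ldots,A_{t-1},L_t)$ is thus a word. A *record* $r$ is either a word $w$ or a triple $(w,a,j)$, in which $w$ is followed by treatment $a$ and an event of type $j$. The length $|r|$ is the number of treatments in $r$. For a word $z$, we write $zr$ for the concatenation.

A *system* with $m$ hidden states is a collection $u=(\pi,(M_{a,l}),(\kappa_{a,j}))$. Here $\pi$ is a probability row vector, the $M_{a,l}$ are nonnegative $m\times m$ matrices, the $\kappa_{a,j}$ are nonnegative column vectors, and
$$\sum_l M_{a,l}\mathbf 1+\sum_j\kappa_{a,j}=\mathbf 1\qquad\text{for all }a.$$
The initial state $S_1$ has law $\pi$. A patient in state $s$ who receives $a$ shows $l$ and moves to $s'$ with probability $M_{a,l}(s,s')$, and has event $j$ with probability $\kappa_{a,j}(s)$, whatever the rest of the past. The $m$-state systems form a compact polytope $\mathcal U_m$. Each patient has an unobserved system $U$, drawn at baseline from a distribution $Q$.

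For $w=\sigma_1\cdots\sigma_k$, let $M_w=M_{\sigma_1}\cdots M_{\sigma_k}$, with $M_\emptyset=I$. We also write $M_a=\sum_lM_{a,l}$. Put $v_w=M_w\mathbf 1$ and $v_{(w,a,j)}=M_w\kappa_{a,j}$, and define
$$F_u(r)=\pi v_r,\qquad F_Q(r)=E\{F_U(r)\}.$$
Thus $F_u(r)$ is the probability that a patient with system $u$, if assigned the treatments in $r$, shows the rest of $r$. Note that
$$F_u(zr)=\pi M_zv_r\le F_u(z).\tag{1}$$

Let $g(a\mid h)$ be the probability of treatment $a$ after history $h$, and let $g_C(a,h)$ be the probability that $C_t=1$. An LMTP $d$ removes censoring and replaces the natural treatment $a$, drawn from $g(\cdot\mid h)$, by $d(a,h,\varepsilon)$, where $\varepsilon$ is an independent randomizer of known law. Treatment is then assigned with probabilities
$$g^d(b\mid h)=\sum_a P\{d(a,h,\varepsilon)=b\}\,g(a\mid h).$$
Let $G^d(r)$ be the product of these probabilities along $r$.

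Fix a horizon $t_0$. Let $\mathcal R$ consist of the words of length $t_0$ and the event records of length at most $t_0$. Let $Y(r)$, $r\in\mathcal R$, be a vector of outcomes with entries in $[0,1]$. The effect of policy $d'$ relative to $d$ for a patient with system $u$ is
$$\Delta(u)=\sum_{r\in\mathcal R}\omega(r)F_u(r),\qquad \omega(r)=Y(r)\{G^{d'}(r)-G^{d}(r)\}.\tag{2}$$
Its mean is the usual LMTP contrast. Our interest is in how it varies between patients.

**Example 1 (Harm without benefit).** Let $d'$ be usual care and $d$ a delay in intubation, and let $Y$ record AKI and death. Usual care is harmful without benefit when
$$\Delta\in\mathcal H=\{x:x_{\rm AKI}>0,\ x_{\rm death}\ge0\}.$$
One may take $\mathcal J=\{\text{AKI},\text{death}\}$. To count deaths after AKI, one may split the first type by later vital status. Alternatively, episodes of AKI may be recorded in $L_t$, with death as the only terminal event.

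We call an $m$-state system *irreducible* if the matrices $M_w$ span all real $m\times m$ matrices. This is stronger than irreducibility of the underlying Markov chain. Two irreducible systems are in the same *class* if they have the same size and $M'_\sigma=TM_\sigma T^{-1}$ for all $\sigma$ and some invertible $T$. A change of basis of this kind is the familiar ambiguity in a single hidden Markov model (Ito, Amari and Kobayashi, 1992).

**Example 2 (No carry-over).** Every one-state system is irreducible. Its class consists of its probabilities $M_{a,l}$ of staying event-free and showing $l$ under each treatment $a$.

**Example 3 (Two hidden states).** Let $m=2$ and $\mathcal A=\{0,1\}$, with no covariates. The commutator $M_0M_1-M_1M_0$ has trace zero. By the Cayley–Hamilton theorem its square is $\lambda(u)I$, where $\lambda(u)$ is minus its determinant. Expanding the square and using (1) gives
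$$F_Q(0101r)-F_Q(0110r)-F_Q(1001r)+F_Q(1010r)=E\{\lambda(U)F_U(r)\}.\tag{3}$$
The left side concerns patients who have already been treated for four periods. The right side concerns patients at baseline, weighted by an unobserved characteristic. Our results generalize this identity.

### 2.1 Identification of the distribution of effects

We use the following assumptions.

**Assumption 1 (Bounded hidden state).** The data follow the model above, and $Q$ is carried by $\mathcal U_1\cup\cdots\cup\mathcal U_{\bar m}$ for some finite $\bar m$.

**Assumption 2 (Sequential randomization and positivity).** Among patients at risk, $(A_t,C_t)$ is independent of $(U,S_1,\ldots,S_t)$ given $H_t$, and $g(a\mid h)g_C(a,h)>0$ for all $a$ and $h$.

**Assumption 3 (Irreducibility).** $U$ is irreducible with probability one.

The bound $\bar m$ need not be known, and $Q$ may be discrete, continuous or singular. Assumption 2 requires that treatment can be both started and stopped. It identifies every $F_Q(r)$ through the g-formula of Robins (1986).

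Assumption 3 prevents a mixture of two kinds of patient from being relabelled as one kind with a frozen hidden state. It also excludes irreversible transitions before the terminal event. It is generic: the irreducible systems form an open subset of $\mathcal U_m$ of full Lebesgue measure (Appendix B).

A quantity is *identified* if it has the same value under any two choices of $(Q,g,g_C)$ that satisfy the stated assumptions and give the same law to the observed data. The two choices may have different bounds $\bar m$. Unless we specify a number of periods, there is no administrative end of follow-up.

We first give coordinates for the classes. Let $N=m^2$. For $m\times m$ matrices $x=(x_1,\ldots,x_N)$ and $y=(y_1,\ldots,y_N)$, set
$$\Gamma(x,y)=\sum_{s}\operatorname{sgn}(s)\operatorname{tr}\big(x_{s(1)}y_1x_{s(2)}y_2\cdots x_{s(N)}y_N\big),$$
where $s$ runs over the permutations of $1,\ldots,N$. For $u\in\mathcal U_m$, let $c_m(u)$ be the sum of $\Gamma(x,y)^2$ over all ways of replacing each $x_i$ and $y_i$ by a matrix $M_w$ with $|w|<N$. Define
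$$\xi_m(u)=\big(c_m(u)\operatorname{tr}M_w\big)_{|w|<2N},$$
and put $\xi_m(u)=0$ if $u$ has fewer than $m$ states.

**Proposition 1 (Reweighting by treatment contrasts).**

(i) *A system $u\in\mathcal U_m$ is irreducible if and only if $\xi_m(u)\neq0$. Two irreducible $m$-state systems are in the same class if and only if they have the same $\xi_m$.*

(ii) *For every real polynomial $f$ there are explicit coefficients $b_z$, indexed by words of length at most $4m^4\deg f$, such that*
$$\sum_z b_zF_u(zr)=f\{\xi_m(u)\}F_u(r)\tag{4}$$
*for every record $r$ and every system $u$ with at most $m$ states. For a monic monomial of degree $k$, $\sum_z|b_z|\le C^k$, where $C$ depends only on $m$ and the number of letters.*

We therefore label the class of $u\in\mathcal U_m$ by $\chi(u)=(m,\xi_m(u))$. The *class-specific effect* is
$$\bar\Delta=E\{\Delta(U)\mid\chi(U)\}.$$
Since $\chi(U)$ is fixed before treatment begins, $\bar\Delta$ is a causal effect in a baseline subgroup.

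**Theorem 1 (The identifiable latent subgroups).** *Suppose Assumptions 1–3 hold.*

(i) *For every bounded measurable $f$ and every record $r$, $E[f\{\chi(U)\}F_U(r)]$ is identified. Hence so is the joint distribution of $\chi(U)$ and $\bar\Delta$, for any outcomes, horizon and pair of LMTPs.*

(ii) *Conversely, let $f$ be a bounded measurable function of the system such that $E\{f(U)F_U(r)\}$ is identified for every record $r$. Then $f$ is constant on every class that contains a system whose vectors $\kappa_{a,j}$ are all strictly positive.*

All proofs are in the appendices. In Example 1, part (i) identifies the proportion $P(\bar\Delta\in\mathcal H)$ of patients whose class is harmed without benefit. It also identifies the probability that a patient at risk with history $w$ belongs to such a class. The treatment and censoring probabilities cancel in Bayes' rule, leaving
$$P(\bar\Delta\in\mathcal H\mid H_t=w)=\frac{E\{1(\bar\Delta\in\mathcal H)F_U(w)\}}{F_Q(w)}.$$

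**Remark 1 (Individual effects).** If $Q$ is carried by a measurable set with at most one system in each class, then $\bar\Delta=\Delta(U)$. In general, Jensen's inequality makes $E\,\phi(\bar\Delta)$ an identified lower bound for $E\,\phi\{\Delta(U)\}$ for every convex $\phi$.

Some individual quantities involve no averaging. If $M_a$ has positive entries, its spectral radius $\rho_a$ equals $\lim_t(\pi M_a^t\mathbf 1)^{1/t}$. This is the patient's long-run probability per period of staying event-free under $a$. It is constant on classes, so the joint law of $(\rho_a)_{a\in\mathcal A}$ is identified.

**Remark 2 (Continuous time).** On a continuous time scale, long follow-up can be replaced by frequent switching. Consider systems without covariates, with sub-intensity matrices $\Lambda_a$ and event intensities $\kappa_{a,j}$. Suppose their sizes and entries are uniformly bounded and each tuple $(\Lambda_a)$ is irreducible. The counterfactual survival probabilities and cause-specific densities under piecewise constant treatment are
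$$E\big(\pi e^{t_1\Lambda_{a_1}}\cdots e^{t_k\Lambda_{a_k}}v\big),\qquad v=\mathbf 1\text{ or }\kappa_{a,j}.$$
Their mixed derivatives at zero are $E(\pi\Lambda_{a_1}\cdots\Lambda_{a_k}v)$. The moment argument for Theorem 1(i) does not use the signs of the entries. Hence the counterfactual risks under all such regimes on any interval $[0,T]$ with $T>0$ determine the law of the class of $(\Lambda_a)$. Expanding the exponentials shows that they also determine the class-specific risks.

### 2.2 Identification with an arbitrary hidden state space

Now let the hidden state lie in any measurable space. The $M_\sigma$ are sub-Markov kernels, the $\kappa_{a,j}$ are functions, and all components depend measurably on $U$. In place of a bound on the size and irreducibility, we assume the following.

**Assumption 4 (Steady-state entry).** There are a reference treatment $0$ and a constant $B$ with the following property. For almost every patient there are $\rho>0$ and a function $\zeta$ such that $\pi M_0=\rho\pi$, $\rho^{-k}M_0^k\mathbf 1\le B$ for all $k$, and
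$$\rho^{-k}M_0^kv\to(\pi v)\,\zeta\quad\text{pointwise, for every bounded measurable }v.$$

In words, patients enter in their own quasi-stationary distribution under the reference treatment, and survivors return to it when that treatment is resumed. The bound and the convergence hold, for example, when the kernels $M_0$ have densities between two fixed positive constants (Birkhoff, 1957). Define $\varphi_U(w)=\pi M_w\zeta$ for every word $w$.

**Theorem 2 (Arbitrary hidden states).** *Under Assumptions 2 and 4, $E\{f(\varphi_U)F_U(r)\}$ is identified for every bounded measurable $f$ and every record $r$. Hence so is the joint distribution of $\varphi_U$ and $E\{\Delta(U)\mid\varphi_U\}$.*

The array $\varphi_U$ has a causal meaning for the individual. Apply $d$ or $d'$ for $t_0$ periods, followed by the reference treatment for $k$ periods. As $k\to\infty$, the ratio of the patient's two probabilities of being event-free tends to
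$$\frac{\sum_{|w|=t_0}G^{d}(w)\varphi_U(w)}{\sum_{|w|=t_0}G^{d'}(w)\varphi_U(w)},$$
provided the denominator is positive. The distribution of this individual ratio is therefore identified. The idea behind Theorem 2 is that of a replicated crossover trial with washout (Senn, 2016). Theorem 1 needs neither washout nor steady-state entry.

## 3 Estimation via contrasts of treatment sequences

We return to finitely many hidden states and observe $n$ independent patients for at most $\tau$ periods.

Suppose that $m$ is a known bound on the number of states. A polynomial $f$ defines a latent subgroup, obtained by sampling patients at baseline with weight $f\{\xi_m(U)\}^2$. When the weight has positive mean, the effect in this subgroup is
$$\psi_f=\frac{E[f\{\xi_m(U)\}^2\Delta(U)]}{E[f\{\xi_m(U)\}^2]}.$$
The estimator is computed as follows.

*Step 1.* Estimate $g$ by sample proportions and obtain $\hat\omega$ from (2).

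*Step 2.* Estimate $F_Q(r)$ by $\hat F(r)$, the product along $r$ of the sample proportions showing the next covariate value or event, among uncensored patients with the same history and treatment.

*Step 3.* With $b_z$ the coefficients of Proposition 1 for $f^2$, set
$$\hat\psi_f=\frac{\sum_{r\in\mathcal R}\hat\omega(r)\sum_zb_z\hat F(zr)}{\sum_zb_z\hat F(z)}.$$

**Theorem 3 (Parametric rates for latent subgroups).** *Suppose Assumptions 1 and 2 hold with $\bar m=m$. Assumption 3 is not required.*

(i) *If the weight has positive mean, $\psi_f$ is identified from the first $\tau_f=t_0+8m^4\deg f$ periods. If also $\tau\ge\tau_f$ and $F_Q(w)>0$ for all $|w|<\tau_f$, then $\sqrt n(\hat\psi_f-\psi_f)$ converges to a centered normal law whose covariance can be consistently estimated.*

(ii) *Let $O$ be an open convex set. If, with positive probability, $U$ is an irreducible $m$-state system with $\bar\Delta\in O$, then $\psi_f\in O$ for some $f$.*

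For instance, take $O=\{x_{\rm AKI}>0,\ x_{\rm death}>-\epsilon\}$ for a clinical margin $\epsilon>0$. If the irreducible $m$-state classes in this region have positive probability, then a single regular parameter exhibits a subgroup that is harmed with negligible benefit.

The full distribution $\mu$ of $\bar\Delta$ is harder to estimate. For constants $m$, $\gamma>0$ and $K$, let $\mathcal M$ be the set of $(Q,g,g_C)$ satisfying Assumptions 1–3 such that:

* every patient has $m$ states;
* $g(a\mid h)g_C(a,h)\ge\gamma$ for all $a$ and $h$;
* for each $|r|\le t_0$, $E\{F_U(r)\mid\xi_m(U)\}$ has a version that is $K$-Lipschitz in $\xi_m$.

No smoothness is required of the distribution of the classes. Write $W_1$ for the Wasserstein distance of order one.

For $\ell\le\tau$, choose an element of $\mathcal M$ whose law for the first $\ell$ periods minimizes, to within $1/n$, the total variation distance to the empirical law. Let $\hat\mu_\ell$ be its effect distribution.

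**Theorem 4 (Minimax rate).** *Let $\tau\ge t_0$ and $n\ge2$. The positive constants below do not depend on $n$ or $\tau$.*

(i) *With $\ell=\min(\tau,\lfloor c_0\log n\rfloor)$ for a suitable $c_0$,*
$$\sup_{\mathcal M}E\,W_1(\hat\mu_\ell,\mu)\le\frac{C}{\min(\tau,\log n)}.$$

(ii) *Suppose that $\Delta$ is not constant on $\mathcal U_m$ for some treatment mechanism allowed in $\mathcal M$, and that $K$ is large enough. Then*
$$\inf_{\hat\mu}\sup_{\mathcal M}E\,W_1(\hat\mu,\mu)\ge\frac{c}{\min(\tau,\log n)}.$$

(iii) *Two elements of $\mathcal M$ with the same observed law over $\tau$ periods have effect distributions within $C/\tau$ of each other. Under the conditions of (ii), some such pair is at least $c/\tau$ apart.*

The lower bounds hold even when the treatment and censoring mechanisms are known, as in a sequentially randomized trial.

## 4 Illustrative example

Consider a binary treatment, no covariates, and the competing events AKI and death. In every period the probability of death is $0.05$, whatever the state and treatment. We compare two populations.

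In the first, every patient has the irreducible system
$$\pi=(\tfrac12,\tfrac12),\qquad M_0=\begin{pmatrix}0.9&0\\0&0.1\end{pmatrix},\qquad M_1=\begin{pmatrix}0.35&0.35\\0.35&0.35\end{pmatrix}.$$
There is one class, and treatment lowers its first-period risk of AKI from $0.45$ to $0.25$.

In the second, patients have one state. Half have $(M_0,M_1)=(0.9,0.7)$ and half have $(0.1,0.7)$. For the first half, treatment raises the first-period risk of AKI from $0.05$ to $0.25$ and leaves the risk of death unchanged. At this horizon, the proportion of patients in a class harmed without benefit is $0$ in the first population and $1/2$ in the second.

If treatment is never stopped once started, these populations cannot be told apart. Both give
$$F_Q(0^i1^k)=\tfrac12(0.9^i+0.1^i)\,0.7^k,$$
and they agree on the event types along these sequences. Variation in the time of initiation alone is therefore insufficient for Theorem 1.

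If treatment is sometimes stopped, the contrast (3) with $r=\emptyset$ separates them. In the first population it equals
$$0.1225-0.1225-0.2009+0.1225=-0.0784,$$
and in the second it equals zero.

Finally, the second population has exactly the same $F_Q$ as the single reducible system with $\pi=(\frac12,\frac12)$, $M_0=\operatorname{diag}(0.9,0.1)$ and $M_1=0.7I$. Thus Assumption 3 cannot simply be deleted from Theorem 1.

## 5 Discussion

A patient has only one terminal event, but the order in which treatments are given carries information about how patients differ. Under the assumptions of Theorem 1, this information separates permanent heterogeneity from carry-over and determines the joint distribution of class-specific effects on competing events. Theorems 3 and 4 describe the statistical cost. Fixed latent subgroups can be studied at the usual rate, whereas the whole distribution is learned only logarithmically in the worst case.

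The results have several limitations. They concern risks given latent characteristics, and do not identify the joint law of a patient's realized potential outcomes. Time-homogeneity is a substantive assumption. Positivity of every treatment sequence may fail for a rescue therapy such as intubation. The general contrasts in Proposition 1 are long, although (3) shows that much shorter ones can exist, and we make no claim that $\hat\mu_\ell$ is easy to compute. We also leave open whether the bound on the number of states can be removed without an assumption such as steady-state entry.

## Appendix A. Auxiliary results

Let $G(r)$ be the product of $g\,g_C$ along $r$. By Assumption 2, the probability given $U$ that the observed data begin with $r$ is $G(r)F_U(r)$. Primes refer to a second choice of $(Q,g,g_C)$.

**Lemma 1.** *Let both choices satisfy Assumption 2, and let $\delta$ be the total variation distance between their observed laws over the first $\ell\ge t_0$ periods.*

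(a) *If $\delta=0$, then $F_Q(r)=F_{Q'}(r)$ for $|r|\le\ell$, and $\omega(r)=\omega'(r)$ for every $r\in\mathcal R$ with $F_Q(r)>0$.*

(b) *If $g\,g_C\ge\gamma$, then $|F_Q(r)-F_{Q'}(r)|\le2\ell\gamma^{-\ell}\delta$ for $|r|\le\ell$, and*
$$\sum_{r\in\mathcal R}|\omega(r)-\omega'(r)|F_Q(r)\le C\delta,$$
*where $C$ does not depend on $\ell$.*

*Proof.* If two events satisfy $P(B_1)=qP(B_0)$ and $P'(B_1)=q'P'(B_0)$ with $q'\in[0,1]$, then
$$P(B_0)|q-q'|\le2\delta.\tag{5}$$

Let $r$ extend the word $w$ by one period with treatment $a$. Write $F_Q(r)=qF_Q(w)$, taking $q=0$ if $F_Q(w)=0$, and define $q'$ likewise. Let $B_0$ be the event of history $w$, treatment $a$ and no censoring, and let $B_1$ be the event that the data begin with $r$. Then $P(B_0)=G(r)F_Q(w)$, so (5) gives
$$|F_Q(r)-F_{Q'}(r)|\le 2\delta/G(r)+|F_Q(w)-F_{Q'}(w)|.$$
Induction on the length proves both claims about $F_Q$.

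Similarly, (5) gives $G(w)F_Q(w)|g(a\mid w)-g'(a\mid w)|\le2\delta$ for $|w|<t_0$. For either policy, the difference between the two values of $G^d(r)$ is at most $\sum_w\sum_a|g(a\mid w)-g'(a\mid w)|$, where $w$ runs over the proper prefixes of $r$. Multiplying by $F_Q(r)\le F_Q(w)$ proves both claims about $\omega$. ∎

We also use two standard facts about a fixed cube in Euclidean space, with $k\ge1$.

**(J1)** A $K$-Lipschitz function on the cube is uniformly within $CK/k$ of a polynomial of total degree at most $k$. This is the multivariate Jackson theorem; see Bagby, Bos and Levenberg (2002).

**(J2)** If a polynomial of degree at most $k$ is bounded by $1$ on the cube, the absolute values of its coefficients sum to at most $C^k$. This follows by expanding in products of Chebyshev polynomials.

## Appendix B. Central polynomials (Proposition 1)

The construction is classical, and we include it for completeness. It applies to arbitrary real matrices.

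*Proof of (i).* The form $\Gamma$ is multilinear in $(x,y)$ and alternating in $x$. To see that it is not identically zero, list the matrix units as $x_i=e_{p_iq_i}$ and put $y_i=e_{q_ip_{i+1}}$, with $p_{N+1}=p_1$. The trace in the term indexed by $s$ is then $\prod_i(x_{s(i)})_{p_iq_i}$. This equals $1$ for the identity permutation and $0$ otherwise.

The spaces $\operatorname{span}\{M_w:|w|\le k\}$ increase strictly with $k$ until they stabilize. Hence the words of length less than $N$ have the same span as all words. If this span is the full matrix space, multilinearity gives $c_m>0$. Otherwise any $N$ of its elements are linearly dependent, and $c_m=0$. The coordinate of $\xi_m$ at the empty word is $mc_m$, which proves the first claim.

Systems in the same class have equal traces and hence equal $\xi_m$. Conversely, suppose $\xi_m(u)=\xi_m(u')\ne0$. Then $\operatorname{tr}M_w=\operatorname{tr}M'_w$ for $|w|<2N$. Choose words $w_1,\ldots,w_N$ of length less than $N$ for which the $M_{w_i}$ form a basis. The Gram matrix $(\operatorname{tr}M_{w_i}M_{w_j})$ is nonsingular and equals that of the $M'_{w_i}$, so these also form a basis.

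The coordinates of $I$ and of $M_\sigma M_{w_i}$ in the first basis are determined by traces of words of length less than $2N$. They therefore equal the coordinates of $I$ and $M'_\sigma M'_{w_i}$ in the second. By induction on $|w|$, the linear bijection $M_{w_i}\mapsto M'_{w_i}$ sends $M_w$ to $M'_w$ for every $w$. It is thus an automorphism of the matrix algebra, and by the Skolem–Noether theorem it is conjugation by an invertible matrix.

*Proof of (ii).* In each term of $\Gamma$, rotate the product inside the trace until $x_i$ comes first, and then delete $x_i$. The signed sum of the resulting products is a noncommutative polynomial $R_i(x,y)$ with $\Gamma=\operatorname{tr}(x_iR_i)$. It does not involve $x_i$, and it is multilinear and alternating in the other $N-1$ variables $x_j$. Since $\Gamma$ is alternating,
$$\operatorname{tr}(x_jR_i)=1(i=j)\,\Gamma.$$

If $x$ is a basis, it follows that $R_i=\Gamma x_i^*$, where $x^*$ is the dual basis for the trace form. For any matrix $X$, the sum $\sum_ix_iXx_i^*$ does not depend on the basis. For the matrix units it equals $\sum_{p,q}e_{pq}Xe_{qp}=(\operatorname{tr}X)I$. Hence
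$$Z(x,y,X):=\sum_ix_iXR_i(x,y)=\Gamma(x,y)(\operatorname{tr}X)\,I.$$
By continuity this holds for all $m\times m$ arguments. On matrices of size $m'<m$, each $R_i$ vanishes, because it is alternating in $N-1>m'^2$ variables.

For $|w|<2N$, set
$$p_w=m^{-1}\sum Z(x,y,I)\,Z(x,y,M_w),$$
summing over the substitutions that define $c_m$. This is a noncommutative polynomial in the $M_\sigma$ of degree at most $4N(N-1)+2N-1\le4m^4$. On every system with at most $m$ states, it equals the $w$-th coordinate of $\xi_m$ times the identity.

Substitute the $p_w$ into $f$, fixing any order within each monomial. This gives
$$\sum_zb_zM_z=f(\xi_m)\,I.$$
Multiplying by $\pi$ on the left and $v_r$ on the right gives (4). The bound for monomials holds because the sum of absolute coefficients is submultiplicative. ∎

To verify that Assumption 3 is generic, assign to two letters small multiples of a cyclic permutation matrix and of a diagonal matrix with distinct positive entries. These generate all matrices, so $c_m$ is a nonzero polynomial on $\mathcal U_m$. Its zero set is therefore closed and Lebesgue-null.

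## Appendix C. Identification (Theorem 1)

*Proof of (i).* Let two choices give the same observed law. Let $m$ bound the number of states under both, and put $\nu=Q-Q'$. By Lemma 1(a),
$$\int F_u(r)\,d\nu(u)=0\quad\text{for all }r.\tag{6}$$
For each $r$, define the finite signed measure
$$\nu_r(B)=\int1\{\xi_m(u)\in B\}F_u(r)\,d\nu(u).$$
It has compact support, and by (4) and (6) it integrates every polynomial to zero. The Stone–Weierstrass theorem gives $\nu_r=0$.

By Assumption 3 and Proposition 1(i), the set $\{\xi_m\ne0\}$ equals $\mathcal U_m$ up to a set that is null under both $Q$ and $Q'$. Restricting $\nu_r$ to the complement of the origin therefore gives
$$\int_{\mathcal U_m}f\{\chi(u)\}F_u(r)\,d\nu(u)=0$$
for all bounded measurable $f$ and all $r$. Taking $f=1$ shows that the restriction of $\nu$ to systems with at most $m-1$ states again satisfies (6). Descending induction on $m$ proves the first assertion.

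The case $r=\emptyset$ gives the law of $\chi(U)$. Radon–Nikodym derivatives with respect to that law give $E\{F_U(r)\mid\chi(U)\}$ for every $r$. Records with $F_Q(r)=0$ almost surely contribute nothing to (2), and the remaining coefficients $\omega(r)$ are identified by Lemma 1(a). This determines the joint law of $\chi(U)$ and $\bar\Delta$.

*Proof of (ii).* Fix a class $\mathcal C$ containing a system with matrices $M_\sigma$ and strictly positive $\kappa_{a,j}$. Let $\mathcal E$ be the linear space of tuples $(\alpha,\beta,(\beta_{a,j}))$, with $\alpha$ a row vector and the rest column vectors, such that
$$M_a\beta+\sum_j\beta_{a,j}=\beta\quad\text{for all }a.$$
Map each tuple to the function $\Phi$ on records given by
$$\Phi(w)=\alpha M_w\beta,\qquad\Phi(w,a,j)=\alpha M_w\beta_{a,j}.$$
This is a polynomial map into a finite-dimensional space.

Every $F_{u'}$ with $u'\in\mathcal C$ is in its image. Indeed, if $M'_\sigma=TM_\sigma T^{-1}$, take $\alpha=\pi'T$, $\beta=T^{-1}\mathbf 1$ and $\beta_{a,j}=T^{-1}\kappa'_{a,j}$.

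In the other direction, let $\mathcal E_+$ be the set of tuples with strictly positive entries. It is open in $\mathcal E$, and it is nonempty by the choice of $\mathcal C$. For a tuple in $\mathcal E_+$, put $T=\operatorname{diag}(\beta)^{-1}$. Then
$$\pi'=\alpha T^{-1}/(\alpha\beta),\qquad M'_\sigma=TM_\sigma T^{-1},\qquad\kappa'_{a,j}=T\beta_{a,j}$$
is a system $u'\in\mathcal C$ with $\Phi=(\alpha\beta)F_{u'}$.

Now suppose $\sum_ic_iF_{u_i}=0$ for distinct $u_i\in\mathcal C$ and coefficients that are not all zero. Evaluating at the empty word gives $\sum_ic_i=0$. The positive and negative parts of $(c_i)$, once normalized, define two populations with the same $F_Q$. Under a common treatment and censoring mechanism they have the same observed law. The hypothesis on $f$ then gives $\sum_ic_if(u_i)F_{u_i}=0$.

Consequently $F_u\mapsto f(u)F_u$ extends to a linear operator on the finite-dimensional span of $\{F_u:u\in\mathcal C\}$. This operator has finitely many eigenspaces $V_\lambda$, and the algebraic sets $\{\Phi\in V_\lambda\}$ cover $\mathcal E_+$. Proper algebraic subsets of $\mathcal E$ are Lebesgue-null, so one of these sets is all of $\mathcal E$. Every $F_u$ with $u\in\mathcal C$ therefore lies in one eigenspace. Since $F_u\ne0$, the function $f$ is constant on $\mathcal C$. ∎

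## Appendix D. Arbitrary hidden states (Theorem 2)

*Proof.* Lemma 1(a) does not use finiteness of the state space, so $F_Q$ is identified. Since $\pi M_0^k=\rho^k\pi$,
$$E\{\rho^kF_U(r)\}=\sum_zF_Q(zr),$$
where $z$ runs over the words of length $k$ that use only treatment $0$. These moments identify the measure $E\{1(\rho\in\cdot)F_U(r)\}$ on $(0,1]$. Hence $E\{\rho^{-k}F_U(r)\}$ is identified for all $k$ and $r$.

Summing over the covariates shown during reference treatment, we find that
$$E\big\{\pi M_{w_1}(\rho^{-k_1}M_0^{k_1})\cdots M_{w_i}(\rho^{-k_i}M_0^{k_i})\,v_r\big\}$$
is identified for all words $w_1,\ldots,w_i$. The integrand lies in $[0,B^i]$. Let $k_i,k_{i-1},\ldots,k_1$ tend to infinity, in that order. By Assumption 4 and dominated convergence, the limit is
$$E\{\varphi_U(w_1)\cdots\varphi_U(w_i)F_U(r)\}.$$
The array $\varphi_U$ takes values in a countable product of copies of $[0,B]$. By the Stone–Weierstrass theorem, these moments determine the measure $E\{1(\varphi_U\in\cdot)F_U(r)\}$. The statement about effects follows as in Theorem 1(i). ∎

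## Appendix E. Latent subgroups (Theorem 3)

*Proof.* By (2) and (4), $\psi_f$ equals the expression in Step 3 with $\omega$ and $F_Q$ in place of their estimates. Only records of length at most $\tau_f$ occur, so Lemma 1(a) gives identification. Under the additional conditions, this expression is a rational function of finitely many multinomial cell probabilities, with nonzero denominators. The estimator is the same function of the empirical proportions. The central limit theorem and the delta method prove (i).

For (ii), let $B$ be the set of nonzero values of $\xi_m$ at which the class-specific effect lies in $O$. The mean of a distribution carried by an open convex set lies in that set, so $E\{\Delta(U)\mid\xi_m\in B\}\in O$. Since $\xi_m$ is bounded, there are polynomials $f_k\to1_B$ in $L^2$ of its law. Then $f_k^2\to1_B$ in $L^1$. As $\Delta$ is bounded, $\psi_{f_k}\to E\{\Delta(U)\mid\xi_m\in B\}$. Thus $\psi_{f_k}\in O$ for large $k$. ∎

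## Appendix F. Minimax rate (Theorem 4)

Constants may change from line to line. They never depend on $\ell$, $n$ or $\tau$.

**Lemma 2.** *If two elements of $\mathcal M$ have observed laws over the first $\ell\ge1$ periods at total variation distance $\delta$, then*
$$W_1(\mu,\mu')\le C/\ell+C^\ell\sqrt\delta.$$

*Proof.* Put $k=\lfloor(\ell-t_0)/(8m^4)\rfloor$. Effects are bounded, so we may assume $k\ge1$.

Let $\lambda$ and $\lambda'$ be the laws of $\xi_m$, which are carried by a fixed cube. For $|r|\le t_0$, let $e_r$ and $e'_r$ be the conditional means of $F_U(r)$ given $\xi_m$. Extend them to $K$-Lipschitz functions from the cube to $[0,1]$, with $e_\emptyset=e'_\emptyset=1$. By Proposition 1(ii), Lemma 1(b) and (J2), every polynomial $p$ of degree at most $2k$ satisfies
$$\Big|\int p\,e_r\,d\lambda-\int p\,e'_r\,d\lambda'\Big|\le\eta\,\|p\|_\infty,\qquad\eta=C^\ell\delta.\tag{7}$$
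Taking $r=\emptyset$, and using (J1) with Kantorovich duality, gives
$$W_1(\lambda,\lambda')\le C(k^{-1}+\eta).\tag{8}$$

Now fix $r$. Let $p$ and $p'$ be polynomials of degree at most $k$ that are uniformly within $C/k$ of $e_r$ and $e'_r$. Put $s=p-p'$, and write $\|s\|$ and $\|s\|'$ for its norms in $L^2(\lambda)$ and $L^2(\lambda')$. Then
$$
\begin{aligned}
\|s\|^2={}&\int s(p-e_r)\,d\lambda+\Big(\int se_r\,d\lambda-\int se'_r\,d\lambda'\Big)\\
&+\int s(e'_r-p')\,d\lambda'+\int sp'\,d(\lambda'-\lambda).
\end{aligned}
$$
The first and third terms are at most $C\|s\|/k$ and $C\|s\|'/k$. The other two are at most $C\eta$ by (7). Applying (7) to $s^2$ with the empty record gives $\|s\|'\le\|s\|+C\sqrt\eta$. Hence
$$\|s\|^2\le C\big(\|s\|/k+\sqrt\eta/k+\eta\big),$$
and therefore
$$\|e_r-e'_r\|\le\|s\|+C/k\le C(k^{-1}+\sqrt\eta).\tag{9}$$

The measure $\mu$ is the image of $\lambda$ under $\sum_r\omega(r)e_r$. Replace $\omega$ by $\omega'$, then $e_r$ by $e'_r$, and then $\lambda$ by $\lambda'$. The three resulting changes in $W_1$ are bounded by constant multiples of the bounds in Lemma 1(b), (9) and (8), respectively. The last step uses the Lipschitz property of the $e'_r$. Since $\delta\le1$ and $k\ge\ell/C$, the lemma follows. ∎

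*Proof of the upper bounds.* The case $\delta=0$ of Lemma 2 gives the first claim of (iii).

For (i), we may assume $\ell\ge1$, since otherwise $n$ is bounded and the claim is trivial. The data from the first $\ell$ periods take at most $C^\ell$ values. The expected total variation distance between their empirical and true laws is therefore at most $C^\ell/\sqrt n$. By the triangle inequality, a bound of the same form holds for the fitted law. Lemma 2 and Jensen's inequality give
$$E\,W_1(\hat\mu_\ell,\mu)\le C/\ell+C^\ell n^{-1/4}.$$
For small enough $c_0$, the last term is at most $n^{-1/8}$. This proves (i).

*Proof of the lower bounds.* Fix an allowed $(g,g_C)$ for which $\Delta$ is not constant. Both $\Delta$ and $\xi_m$ are nonconstant polynomial maps on $\mathcal U_m$, and $c_m$ is a nonzero polynomial. We can therefore choose a point $u_0$ in the relative interior of $\mathcal U_m$ with $c_m(u_0)>0$, and a direction $v$ along which some coordinate of $\Delta$ and some coordinate of $\xi_m$ have nonzero derivative.

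After shrinking $v$, the systems $u_x=u_0+xv$, $|x|\le1$, have three properties:

* they are irreducible;
* each has probability at least some $b>0$ of an event in every period, from every state and under every treatment;
* $x$ is a Lipschitz function of $\xi_m(u_x)$, and also of $\Delta(u_x)$.

For $K$ large enough, every distribution of $x$ on $[-1,1]$ thus defines an element of $\mathcal M$, with $\bar\Delta=\Delta(u_x)$. The $W_1$ distance between two resulting effect distributions is at least a constant times that between the distributions of $x$.

For $\ell\ge1$, let $i$ be uniform on $\{0,\ldots,8\ell-1\}$. Let $\nu$ and $\nu'$ be the laws of
$$\cos\frac{2i\pi}{8\ell}\qquad\text{and}\qquad\cos\frac{(2i+1)\pi}{8\ell},$$
where, in this paragraph, $\pi$ is the usual constant. Averaging over $8\ell$ equally spaced angles integrates trigonometric polynomials of degree less than $8\ell$ exactly. Hence $\nu$ and $\nu'$ have the same moments up to order $8\ell-1$. At least a quarter of the angles defining $\nu$ lie in $[\pi/4,3\pi/4]$. Their cosines are at distance at least $\pi\sin(\pi/8)/(8\ell)$ from the support of $\nu'$. The corresponding effect distributions therefore satisfy $W_1(\mu,\mu')\ge c/\ell$.

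For $|r|\le\ell$, $F_{u_x}(r)$ is a polynomial in $x$ of degree at most $\ell+1$. The two populations thus have the same observed law over the first $\ell$ periods. Taking $\ell=\tau$ completes the proof of (iii).

For (ii), take $\ell=\min\{\tau,\lceil b^{-1}\log(2n)\rceil\}$. If $\ell=\tau$, the two sample laws coincide. Otherwise they can differ only on the event that some patient is still at risk after $\ell$ periods, which has probability at most $n(1-b)^\ell\le1/2$. In both cases their total variation distance is at most $1/2$. Le Cam's two-point inequality bounds the minimax risk below by $W_1(\mu,\mu')/4\ge c/\min(\tau,\log n)$. ∎
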